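# Symmetric MultiZenoTravel: a Short Proof of the $2t-p$ Proposition under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MultiZenoTravel benchmark, $p$ one-seat planes carry $t\ge p$ passengers across a set of central cities, and both the makespan and the landing costs are minimized. Quemy, Schoenauer and Dreo base their solver on one proposition: in a symmetric clique instance with positive costs and the triangle inequality, every Pareto-optimal plan lands exactly $2t-p$ times in central cities. We give a short, self-contained proof. It shows more: any plan for such an instance can be rearranged to use only $2t-p$ of its own central landings, with no waiting and no increase in makespan. An example with two central cities shows that symmetry cannot be dropped.

## 1 Introduction

A planner that optimizes several objectives returns a set of compromises. To measure how good these are, one needs benchmarks whose Pareto front is known exactly. Exhaustive search over plans soon becomes impractical, so such a benchmark depends on a theorem that restricts the shape of the optimal plans.

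MultiZenoTravel is a transport benchmark of this kind. Its difficulty is that a passenger may be left in a city by one plane and collected by another. These transfers balance the work, but they also make the routes depend on each other. Removing one landing may strand a passenger or force another plane to wait.

### 1.1 Previous Works

The problem originates with Schoenauer, Savéant and Vidal [SSV06]. Khouadjia et al. [KSV+13] made it a tunable benchmark and described how a transfer keeps two planes busy. Quemy and Schoenauer [QS15] treated large symmetric instances, under a hypothesis on the flight times that is incompatible with the triangle inequality.

The statement under the triangle inequality is Proposition I of Quemy, Schoenauer and Dreo [QSD23], and theirs is the only earlier proof we know of. It restricts the order of loaded and empty flights, derives four route patterns with multiplicities, and establishes exact relations between their numbers. Each pattern is then reduced to one city, and round trips are paired to restore feasibility.

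Two points need more care than that argument gives them. Pairing can increase the cost (see the remark closing Section 2.2). Also, shorter patterns do not by themselves give a shorter makespan, since planes may wait. Schedules are only built later, by a four-step greedy procedure [QSD23, Section 3.2].

### 1.2 Our Contribution

We prove the proposition under its original hypotheses: symmetry, the triangle inequality, positive costs and $t\ge p$. The proof discards the timetable and keeps only a list of cities for each plane. It rests on two observations.

1. Round trips can be joined in pairs by edge-disjoint paths of landings. The nearest city on each path supplies the two landings that the pair needs. This controls the cost.
2. Transfers can be arranged as a rooted forest on the planes. Every transferred passenger is then dropped on the first flight of a plane, so no plane waits. This controls the makespan.

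No analysis of the order of loaded and empty flights is needed. Multiplicities, exact pattern counts and greedy scheduling also disappear.

Several ideas come from [QSD23]: cutting routes into patterns, counting their departures and arrivals, moving two round trips to a common nearer city, and flying round trips first or last. Pairing vertices by edge-disjoint paths is classical in the Chinese postman problem [EJ73]. Reducing an assignment to a forest-like graph and rooting it is a familiar device in scheduling, as in [LST90]. Everything we use is proved below.

### 1.3 Outline

Section 2.1 fixes the model, and Section 2.2 contains the whole proof. Section 2.3 gives the non-symmetric counterexample. Section 3 deduces a description of the Pareto front.

## 2 MultiZenoTravel problems

### 2.1 Instances

A clique instance consists of:

- two *end cities* $C_I$ and $C_G$, with no direct flight between them;
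- *central cities* $C_1,\dots,C_n$, where a landing in $C_i$ costs $c_i>0$;
- flight times $d_i$ between $C_I$ and $C_i$, $\bar d_i$ between $C_i$ and $C_G$, and $d_{ij}$ between $C_i$ and $C_j$;
- $p\ge1$ planes and $t\ge p$ passengers, all in $C_I$ at time $0$.

A *plan* is a finite schedule of flights that brings every passenger to $C_G$. A flight carries at most one passenger, and boarding takes no time. Passengers may change planes anywhere. Planes may wait, stay unused, or finish in any city.

A *stop* is a landing in a central city. The *cost* of a plan is the sum of the costs of its stops, and its *makespan* is the time of its last landing. A plan is *Pareto-optimal* if no plan is at least as good in both objectives and better in one.

### 2.2 Symmetric MultiZenoTravel

**Assumption (AΔ):** The flight times satisfy the triangle inequality.

**Assumption (S):** $d_i=\bar d_i$ for every $i$.

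**Proposition I:** Assume (AΔ) and (S). For every plan $P$ there is a plan $P'$ such that

1. $P'$ has exactly $2t-p$ stops;
2. $P'$ stops in each central city at most as often as $P$ does;
3. no plane waits in $P'$, and the makespan of $P'$ is at most that of $P$.

Moreover, every Pareto-optimal plan has exactly $2t-p$ stops.

The last sentence is Proposition I of [QSD23]. We use the triangle inequality only through the following consequence of the two assumptions:

> (∗) Travelling between $C_i$ and either end city, directly or through other central cities, takes time at least $d_i$.

**Property I:** Every plan has at least $2t-p$ stops.

**Proof:** At least $t$ flights leave $C_I$. At least $t$ flights enter $C_G$ and at most $p$ planes finish there, so at least $t-p$ flights leave $C_G$. Each flight leaving an end city ends in a stop. $\square$

The next definition records the part of a plan that we keep.

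**Definition:** (Roster) A *ticket* bears the name of a central city. A *roster* distributes $2t-p$ tickets among the planes so that:

- each plane holds one distinguished ticket, its *single*;
- the other tickets form $t-p$ pairs, and the two tickets of each pair are held by the same plane or name the same city.

The *load* of a plane is the sum of $2d_i$ over its tickets, where $C_i$ is the city named.

**Property II:** Assume (AΔ) and (S). For every plan $P$ of makespan $M$, there is a roster whose loads are at most $M$ and which names each city at most as often as $P$ stops there.

**Proof:**

*Step 1: cut the routes into trips.* Keep each passenger's journey only from her last departure from $C_I$ to her next arrival in $C_G$, and let her other flights go empty. Delete the flights that each plane makes after its last loaded one, or all its flights if it carries nobody. If a plane now finishes in a central city $C_i$, send it on to $C_G$ at once. It arrives by time $M$, because by (∗) its last passenger still needs time $d_i$ to get there. No stop has been added, and the $q\le p$ planes that still fly all finish in $C_G$.

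Cut their routes at every visit to an end city, and call the pieces *trips*. A trip is a *loop* if it returns to its starting city, and a *crossing* otherwise. A crossing is *eastward* if it goes from $C_I$ to $C_G$. Every trip has a stop, and by (∗) a trip that stops in $C_i$ lasts at least $2d_i$.

*Step 2: pair the loops.* Form the bipartite multigraph on trips and central cities in which each stop is an edge joining its trip to its city. A passenger changes trips only in a central city where both trips stop, so all her trips lie in one component.

Suppose a component $K$ has $a_K$ eastward crossings and $\ell_K$ loops, and serves $t_K$ passengers. These passengers occupy $2t_K$ distinct flights that leave $C_I$ or enter $C_G$. An eastward crossing has two such flights, a loop has one, and a westward crossing has none. Hence $2t_K\le 2a_K+\ell_K$, that is,

$$t_K\le a_K+\lfloor \ell_K/2\rfloor. \tag{1}$$

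In each component choose $\lfloor\ell_K/2\rfloor$ disjoint pairs of loops, and a path joining each pair, with the least possible total number of edges. These paths are simple. They are also edge-disjoint. Indeed, if $u\cdots xy\cdots v$ and $u'\cdots xy\cdots v'$ shared an edge $xy$, then the walks $u\cdots x\cdots u'$ and $v\cdots y\cdots v'$ would pair the same four loops with fewer edges.

*Step 3: exchange stops for tickets.* On each path, take a city $C_i$ with the smallest $d_i$. The two path edges at $C_i$ are two stops in $C_i$. Spend them on two tickets for $C_i$, one for each of the loops at the ends of the path. Each of these loops stops in some city of the path, so it lasts at least $2d_i$.

Every crossing still has an unspent stop. If it lies on no path, none of its stops was spent. If it lies on a path, its two edges on that path lead to different cities, so that path spends at most one of them, and no other path contains them. Spend one remaining stop of each crossing on a ticket for the city of that stop, and give the ticket to that crossing.

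Each trip now has at most one ticket, and lasts at least $2d_i$ if that ticket names $C_i$. Give each plane the tickets of its trips. All loads are at most $M$, and each ticket comes from a separate stop of $P$ in the city it names.

*Step 4: count.* The crossings of a plane that flies alternate in direction, beginning and ending eastward. Make the ticket of the first crossing its single, and pair the tickets of its other crossings consecutively. Together with the pairs of loops, this gives

$$\sum_K a_K-q+\sum_K\lfloor\ell_K/2\rfloor\ \ge\ t-q\ =\ (t-p)+(p-q)$$

pairs, by (1). Keep $t-p$ of them. From $p-q$ other pairs, take one ticket each to serve as the singles of the $p-q$ unused planes. Their loads are at most $M$, since every ticket has $2d_i\le M$. Discard the tickets that are neither singles nor in a kept pair. $\square$

**Property III:** Assume (S). For every roster there is a plan with one stop per ticket, in the city named, in which no plane waits and the makespan equals the largest load.

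**Proof:** Regard each pair split between two planes as an edge joining those planes. Suppose this multigraph has a cycle, possibly of length two. Each plane on the cycle holds two of the cycle's tickets, and we pair these with each other instead. This reduces the number of edges and moves no ticket. We may therefore assume that the graph is a forest. Choose a root in each tree.

Starting at time $0$, each plane flies the following trips without pause.

1. If it has a parent, with which it shares a pair for $C_i$, it flies $C_I\to C_i\to C_I$ and leaves a passenger in $C_i$.
2. For its single $C_i$, it carries a passenger along $C_I\to C_i\to C_G$.
3. For each pair $(C_i,C_j)$ that it holds entirely, it flies $C_G\to C_i\to C_I$ empty and carries a passenger along $C_I\to C_j\to C_G$.
4. For each child, with which it shares a pair for $C_i$, it flies $C_G\to C_i\to C_G$ and collects the passenger left by that child.

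In item 4, the passenger is in $C_i$ from time $d_i$, and the collecting plane cannot arrive earlier. So no waiting is needed, and each plane finishes at a time equal to its load. Each single and each pair takes one passenger from $C_I$ to $C_G$, which makes $p+(t-p)=t$ passengers. $\square$

**Proof of Proposition I:** Properties II and III give $P'$. If $P$ has more than $2t-p$ stops, then $P'$ is strictly cheaper, because costs are positive, and it is no slower. So $P$ is not Pareto-optimal. Property I excludes fewer stops. $\square$

**Remark:** The order of the choices in Step 3 matters. Suppose one loop stops in $C_1$, another stops in $C_2$, and a crossing stops in both, with $d_1<d_2$ and $c_1>2c_2$. In [QSD23] the crossing is first reduced to an arbitrary one of its cities, and both loops are then moved to $C_1$. If the crossing keeps $C_1$, the cost rises from $2c_1+2c_2$ to $3c_1$. Step 3 serves the loops first, which leaves $C_2$ to the crossing and gives cost $2c_1+c_2$.

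### 2.3 Non-Symmetric Clique MultiZenoTravel

Proposition I is also restricted to symmetric instances in [QSD23]. The restriction is necessary.

**Proposition II:** There is a non-symmetric clique instance satisfying (AΔ), with $t=4$ and $p=3$, that has a Pareto-optimal plan with $6>2t-p$ stops.

**Proof:** Place $C_I,C_1,C_2,C_G$ at the points $0,1,2,3$ of a line. Take distances as flight times, and let $c_1=c_2=1$. Writing $\Rightarrow$ for a loaded flight, consider the plan

$$
\begin{aligned}
p_1&:\ C_I\Rightarrow C_1\to C_I\Rightarrow C_1\Rightarrow C_G,\\
p_2&:\ C_I\Rightarrow C_2\to C_1\Rightarrow C_G,\\
p_3&:\ C_I\Rightarrow C_1\Rightarrow C_G\to C_2\Rightarrow C_G.
\end{aligned}
$$

The passenger left in $C_1$ at time $1$ is collected at time $3$. The one left in $C_2$ at time $2$ is collected at time $4$. The makespan is $5$ and the cost is $6$.

In any plan, each of the three unit segments is flown eastward at least four times. Some plane does so twice, so the segment is also flown westward. The total flight time is thus at least $15$, and a makespan of at most $5$ forces every plane to fly for exactly $5$ time units. A plane with at most one stop flies for at most $4$. Hence such a plan has makespan $5$ and at least six stops, and the plan above is Pareto-optimal. $\square$

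Section 2.3 of [QSD23] allows for a single exception in the non-symmetric case, the "$B\bar A\bar B$ situation", which involves a westward crossing. The plan above has no westward crossing, so that exception is not the only one.

## 3 Pareto Optimal Plans

For symmetric instances, the proof removes timing from the problem altogether. Define the *value* of a roster as the vector formed by its largest load and the sum of $c_i$ over its tickets.

**Corollary I:** Under (AΔ) and (S), the Pareto front is the set of non-dominated values of rosters.

**Proof:** By Property III, the value of every roster is the objective vector of a plan. By Property II, the objective vector of every plan is weakly dominated by the value of a roster. The two sets therefore have the same non-dominated points. $\square$

Properties II and III never refer to the costs. The corollary thus remains true when some $c_i$ are zero. It also holds for the *risk* objective of [KSV+13], with the sum of the $c_i$ replaced by their maximum.

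## 4 Conclusion and Perspectives

For symmetric clique instances with positive costs and the triangle inequality, the $2t-p$ proposition follows from pairing loops along edge-disjoint paths and directing transfers along a forest. The same argument reduces the Pareto front to a load-balancing problem with no waiting times.

We have not addressed how to solve that balancing problem efficiently, nor examined the optimality of the greedy procedure of [QSD23]. For non-symmetric instances, Proposition II shows that a description of the optimal plans must also allow an eastward crossing to drop one passenger and turn back for another. We leave such a description open.

## References

[EJ73] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming* 5:88–124, 1973.

[KSV+13] M. R. Khouadjia, M. Schoenauer, V. Vidal, J. Dréo and P. Savéant. Multi-objective AI planning: evaluating DaE-YAHSP on a tunable benchmark. In *Proc. EMO*, 2013. arXiv:1212.5276.

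[LST90] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46:259–271, 1990.

[QS15] A. Quemy and M. Schoenauer. True Pareto fronts for multi-objective AI planning instances. In *Proc. EvoCOP*, 2015. hal-01109777.

[QSD23] A. Quemy, M. Schoenauer and J. Dreo. MultiZenoTravel: a tunable benchmark for multi-objective planning with known Pareto front. arXiv:2304.14659, 2023.

[SSV06] M. Schoenauer, P. Savéant and V. Vidal. Divide-and-Evolve: a new memetic scheme for domain-independent temporal planning. In *Proc. EvoCOP*, LNCS 3906, pages 247–260, 2006.
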